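# Distribution regression with the Gaussian Wasserstein kernel: minimax rates and a dichotomy between finite and Gevrey smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage distribution regression on $[0,1]^d$, $d\ge2$, with the indefinite kernel $\exp(-\gamma W_2^2)$. We prove a dichotomy for its integral operator. In every $C^s$ neighborhood of the uniform density, for every finite $s$, some law of the inputs has singular values of order $\ell^{-1/2}$ up to logarithms. This is the slowest decay that a bounded kernel allows, and the kernel is not a difference of bounded positive semi-definite kernels there. On densities that are bounded below and have Gevrey-decaying cosine coefficients, the kernel is such a difference, and the singular values decay faster than every power. Next, assume a bounded conditional second moment and a regularity condition of order $0<r\le2$. For $m$ bags of size $N$ and arbitrary input distributions, we show that the minimax squared error is $m^{-r/(r+1)}+N^{-\min\{4/d,1\}\min\{r,1\}}$ up to logarithms, and that coefficient-based regularization attains it. Finite smoothness of the inputs does not improve the exponent of $m$. On the Gevrey classes, with polynomially large bags, the same algorithm reaches $m^{-\min\{r,1\}+\delta}$ for every $\delta>0$.

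**Keywords:** coefficient-based regularization; distribution regression; Wasserstein kernel; Kolmogorov decomposition; minimax rates

## 1. Introduction and main results

### 1.1. Introduction

Distribution regression predicts a real label from a probability distribution that is seen only through a sample. Let $\Omega=[0,1]^d$ with $d\ge2$, and let $X$ be the space of Borel probability measures on $\Omega$. In the first stage, pairs $(x_i,y_i)$, $1\le i\le m$, are drawn independently from a law $\rho$ on $X\times\mathbb R$. In the second stage, given these pairs, independent bags of $N$ independent points are drawn from the $x_i$. We observe $\hat D=\{(\hat x_i,y_i)\}_{i=1}^m$, where $\hat x_i$ is the empirical measure of the $i$th bag. The target is $f_\rho(x)=\int y\,d\rho(y|x)$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$, where $\rho_X$ is the marginal on $X$.

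For a kernel $K$ on $X$, put $f_\alpha=\sum_i\alpha_iK(\cdot,\hat x_i)$. The coefficient-based estimator is

$$
f_{\hat D}=f_{\hat\alpha},\qquad \hat\alpha=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(f_\alpha(\hat x_i)-y_i)^2+\lambda m\|\alpha\|_2^2\Big\}.\tag{1.1}
$$

Its main attraction is that $K$ may be indefinite. Guo and Liu [1] derived optimal rates for (1.1) under a moment hypothesis, extending the work of Mao, Shi and Guo [2] on bounded outputs. Following [3, 4], both papers impose conditions that force the integral operator of $K$ to be of trace class. Their motivating examples have a *Kolmogorov decomposition*, by which we mean $K=K_+-K_-$ with $K_\pm$ bounded and positive semi-definite.

On distributions, a natural source of indefinite kernels is optimal transport. Let $W$ be the quadratic Wasserstein distance, fix $\gamma>0$, and from now on let

$$
K(x,x')=\exp\big(-\gamma W^2(x,x')\big).\tag{1.2}
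$$

We ask whether this kernel falls under the existing theory, how fast one can learn with it, and how large the bags must be.

Near the uniform density, $W$ agrees with a Hilbert space distance up to a factor close to one, and optimal maps between smooth densities are smooth. One might therefore expect (1.2) to behave there like a positive semi-definite kernel. We show that no finite order of smoothness ensures this, whereas every order of Gevrey smoothness restores a Kolmogorov decomposition. We also show that (1.1) is minimax optimal on $X$, up to logarithms, in both sample sizes for $0<r\le2$.

### 1.2. Assumptions and main results

Throughout, $m\ge3$. The constants $c,C>0$ may depend on $d,\gamma,M,r$ and on the other fixed parameters of a statement. They never depend on $m,N,\lambda$ or $\rho$.

The operator $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$ is self-adjoint on $L^2(\rho_X)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values and $\phi_\ell$ corresponding orthonormal eigenfunctions. Since $|K|\le1$,

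$$
\sum_\ell\sigma_\ell^2\le1,\qquad \sigma_\ell\le\ell^{-1/2},\qquad \mathcal N(\lambda):=\sum_\ell\min\{1,\sigma_\ell^2/\lambda\}\le\lambda^{-1}.\tag{1.3}
$$

**Assumption 1.** *For a fixed $M\ge1$, $\int y^2\,d\rho(y|x)\le M^2$ for almost every $x$.*

**Assumption 2.** *$f_\rho=|L_K|^rg_\rho$ for some $g_\rho$ with $\|g_\rho\|_\rho\le1$.*

Assumption 1 keeps only the second moment from the hypothesis of [1]. Assumption 2 is the regularity condition of [1, 2] for a symmetric kernel. For $X'\subset X$, define

$$
\mathcal R_{m,N}(X')=\inf_{\hat f}\sup_\rho\mathbb E\|\hat f-f_\rho\|_\rho^2 .
$$

The infimum is over all estimators based on $\hat D$. The supremum is over all $\rho$ that satisfy both assumptions and have $\rho_X(X')=1$.

We identify a function on $\Omega$ with its extension to the torus $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$ that is even in each coordinate. Put $E_k(t)=\prod_j\cos(\pi k_jt_j)$ for $k\in\mathbb N_0^d$. For an integer $s\ge1$ and for $0<\eta\le\frac12$, $B\ge2$, $0<\beta\le1$, consider the classes of probability densities

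$$
X^s=\{x:\|x-1\|_{C^s(\mathbb T)}\le\eta\},
$$

$$
X_G=\Big\{x=1+\sum_{k\ne0}c_kE_k:\ x\ge1/B,\ |c_k|\le Be^{-|k|^\beta/B}\Big\}.
$$

The class $X_G$ is a Gevrey class, and its members need not be close to uniform. Our first result is the dichotomy.

**Theorem 1.** *(i) For all $s$ and $\eta$, there is a marginal $\rho_X$ on $X^s$ with*

$$
\sigma_\ell\ge c\,\ell^{-1/2}(\log(\ell+1))^{-C}\qquad\text{for all }\ell\ge1.
$$

*The kernel $K$ has no Kolmogorov decomposition on $X^s$.*

*(ii) For all $B,\beta$ and $q>0$, every marginal on $X_G$ satisfies $\sigma_\ell\le C\ell^{-q}$. The kernel $K$ has a Kolmogorov decomposition on $X_G$.*

By (1.3), the exponent in (i) is extremal. The hypotheses of [1, 2] thus fail even for smooth, almost uniform inputs. The next bound does not need them. Let

$$
\varepsilon_N=\begin{cases}N^{-\min\{2/d,1/2\}},&d\ne4,\\ N^{-1/2}\log(N+1),&d=4,\end{cases}\qquad\theta=\varepsilon_N^2+\frac{\log m}m .
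$$

**Theorem 2.** *Under Assumptions 1 and 2 with $0<r\le2$, for every $\lambda\ge\theta$,*

$$
\mathbb E\|f_{\hat D}-f_\rho\|_\rho^2\le C\Big(\lambda^r+\theta+\frac{\mathcal N(\lambda)}m\Big).
$$

**Theorem 3.** *Let $0<r\le2$ and $\Psi=m^{-r/(r+1)}+\varepsilon_N^{2\min\{r,1\}}$. Then*

$$
c\,(\log(mN))^{-C}\,\Psi\le\mathcal R_{m,N}(X)\le C\,\Psi .
$$

*Algorithm (1.1) with $\lambda=m^{-1/(r+1)}+\theta$ attains the upper bound.*

Hence, up to logarithms, the bag size that is necessary and sufficient for the one-stage rate on $X$ is

$$
N=m^\zeta,\qquad\zeta=\max\Big\{\frac d4,1\Big\}\frac{\max\{r,1\}}{r+1}.\tag{1.4}
$$

For $d\le4$ this is sublinear in $m$. The dichotomy also appears in the learning rates.

**Corollary 1.** *Let $0<r\le2$.*

*(i) For all $s,\eta$ and $N$, we have $\mathcal R_{m,N}(X^s)\ge c\,m^{-r/(r+1)}(\log m)^{-C}$. Algorithm (1.1) attains this rate up to logarithms when $N\ge m^\zeta$.*

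*(ii) If $N\ge m^{\max\{d/4,1\}}$, then $\mathcal R_{m,N}(X_G)\le Cm^{-\min\{r,1\}+\delta}$ for every $\delta>0$. Algorithm (1.1) with $\lambda=\theta$ attains this bound.*

At $r=1$, for example, the exponent is $1/2$ for every finite $s$ and jumps to the parametric value $1$ on every class $X_G$.

### 1.3. Related work and discussions

Table 1 lists squared errors and bag sizes, ignoring logarithms. The first three rows concern kernels on mean embeddings with Hölder exponent $h\le1$, and they assume $\sigma_\ell=O(\ell^{-\alpha})$ with $\alpha>1$. The kernels differ from ours, so the rows are not special cases of the last one.

**Table 1.** Rates and bag sizes in kernel distribution regression.

| Work | Kernel | Outputs | Range | Rate | Bag size exponent |
|---|---|---|---|---|---|
| [5] | positive semi-definite | bounded | $\frac12<r\le1$ | $m^{-\frac{2\alpha r}{2\alpha r+1}}$ | $\frac{\alpha+2\alpha r}{h(2\alpha r+1)}$, sufficient |
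| [2] | indefinite, trace class | bounded | $\frac12\le r\le2$ | $m^{-\frac{2\alpha r}{2\alpha r+1}}$ | $\frac{3\alpha+2\alpha r}{h(2\alpha r+1)}$, sufficient |
| [1] | indefinite, trace class | all moments | $\frac12\le r\le2$ | $m^{-\frac{2\alpha r}{2\alpha r+1}}$ | $\frac{3\alpha+2\alpha r}{h(2\alpha r+1)}$, sufficient |
| Theorem 3 | (1.2) | second moment | $0<r\le2$ | $m^{-\frac r{r+1}}$ | $\zeta$, necessary and sufficient |

Bachoc et al. [6] reduce the sufficient bag size for positive semi-definite kernels built on Hilbertian embeddings, including sliced and entropic variants of optimal transport. The kernel (1.2) is studied empirically in [7]. It is well known that $W$ is not Hilbertian for $d\ge2$ [8]. Andoni, Naor and Neiman [9] prove strong non-embeddability results using atomic measures. Metric distortion cannot explain Theorem 1(i), because $X^s$ embeds in a Hilbert space with distortion $1+O(\eta)$. Da Costa et al. [10] discuss the general question of which kernels decompose and give sufficient conditions on homogeneous spaces.

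Rates for (1.1) in the one-stage setting with merely continuous kernels go back to Sun and Wu [11]. Theorem 2 is related to the random feature bounds of [12], although our centers are the noisy training inputs themselves.

The proof of Theorem 1(i) uses the divergence-free field that appears in Otto's formula for the curvature of Wasserstein space [13]. We arrange that the optimal map between two smooth densities translates a ball by an amount proportional to the inner product of two bit strings. A faint oscillation then reads off the parity of this inner product. The proof of Theorem 1(ii) adapts the sparse Taylor expansions of Cohen and DeVore [14] to a shrinking radius of holomorphy. The lower bound in $N$ uses moment matching, as in [15, 16], in a cyclic form that preserves Assumption 2.

We do not determine the logarithmic factors in Theorem 3, or the optimal bag sizes on $X^s$ and $X_G$.

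Section 2 collects the tools and decomposes the error. Section 3 contains the upper and lower estimates, and Section 4 deduces the main results.

## 2. Preliminary results and error decomposition

Put $\Gamma(x,\tilde x)=\sup_{x'\in X}|K(x,x')-K(\tilde x,x')|$.

**Lemma 2.1.** *We have $\Gamma(x,\tilde x)\le C\,\mathrm{TV}(x,\tilde x)$. If $\hat x$ is the empirical measure of $N$ independent points from $x$, then $\mathbb E\,\Gamma(x,\hat x)^2\le C\varepsilon_N^2$.*

*Proof.* In Kantorovich duality, the potential integrated against $x$ can be taken to be $|t|^2-2\Phi(t)$ with $\Phi$ convex and $\sqrt d$-Lipschitz. Hence $\Gamma(x,\tilde x)\le C\sup_\Phi|\int\Phi\,d(x-\tilde x)|$, where $\Phi$ ranges over convex 1-Lipschitz functions with $\Phi(0)=0$. This gives the first claim. For $\tilde x=\hat x$, the supremum has mean at most $C\varepsilon_N$ by Bronshtein's entropy bound and chaining [17, proof of Theorem 2]. Its variance is at most $C/N$ by the Efron–Stein inequality. □

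We give $\mathbb T$ the normalized Lebesgue measure. Even extension preserves $W$. Indeed, the folding map $\mathbb T\to\Omega$ is 1-Lipschitz, and a coupling on $\Omega$ lifts to $\mathbb T$ by applying one random reflection to both points. For mean-zero $f$, let $\|f\|_{-1}^2=\int f(-\Delta)^{-1}f$. For a density $x'$, define the Monge–Ampère operator

$$
\mathcal F_{x'}(u)=x'(t+\nabla u)\det(I+D^2u).
$$

If $I+D^2u$ is positive definite, then $\mathrm{id}+\nabla u$ is a diffeomorphism of $\mathbb T$ that pushes the density $\mathcal F_{x'}(u)$ to $x'$. We quote two facts.

**Lemma 2.2.** *(i) (See [18, 19].) If the densities $x,x'$ on $\mathbb T$ take values in $[1-\kappa,1+\kappa]$ with $\kappa<1$, then*

$$
(1+\kappa)^{-1}\|x-x'\|_{-1}^2\le W^2(x,x')\le(1-\kappa)^{-1}\|x-x'\|_{-1}^2 .
$$

*(ii) (Caffarelli's regularity theorem on the torus; see [20] and [21, Theorem 4].) If $x,x'$ are smooth positive densities on $\mathbb T$, there is a smooth $u$ with $\mathcal F_{x'}(u)=x$, $\|u\|_{C^{2,1/2}}\le C$ and $I+D^2u\succeq cI$. The constants depend only on $d$, a positive lower bound for the densities and an upper bound for their $C^2$ norms.*

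The following two-sided estimate is a form of the stability bound in [21].

**Lemma 2.3.** *Let $u\in C^2(\mathbb T)$ satisfy $\Lambda_1I\preceq I+D^2u\preceq\Lambda_2I$ with $\Lambda_1>0$, and let $T=\mathrm{id}+\nabla u$. There is a function $u^*$ on $\mathbb T$ with $\nabla u^*\circ T=-\nabla u$ such that, for all probability measures $x,x'$,*

$$
\Lambda_2^{-1}W^2(T_\#x,x')\le W^2(x,x')+2\int u\,dx+2\int u^*\,dx'\le\Lambda_1^{-1}W^2(T_\#x,x').
$$

*If $T_\#x=x'$, then $W^2(x,x')=\int|\nabla u|^2\,dx$.*

*Proof.* The Legendre transform of $\frac12|t|^2+u$ has the form $\frac12|t|^2+u^*$ with $u^*$ periodic. Its gradient is $T^{-1}$, and its Hessian lies between $\Lambda_2^{-1}I$ and $\Lambda_1^{-1}I$. Taylor's formula at $T(t)$ gives

$$
\Lambda_2^{-1}|t'-T(t)|^2\le|t-t'|^2+2u(t)+2u^*(t')\le\Lambda_1^{-1}|t'-T(t)|^2 .
$$

Minimize over the lifts of $t'$, integrate, and minimize over couplings. The last claim follows by setting $t'=T(t)$. □

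**Lemma 2.4.** *Let $Y$ be a sum of independent positive semi-definite matrices of size at most $m$ and norm at most one. Put $p=24\log m$. Then $\mathbb EY\preceq2Y+pI$ with probability at least $1-m^{-2}$.*

*Proof.* Add deterministic positive semi-definite summands of norm at most one whose sum is $pI$, and conjugate by $(\mathbb EY+pI)^{-1/2}$. The new summands have norm at most $1/p$, and their sum has mean $I$. By the matrix Chernoff inequality [22], its least eigenvalue is below $1/2$ with probability at most $me^{-p/8}$. □

We turn to the estimator. For $\mathbf v\in\mathbb R^m$, write

$$
|\mathbf v|_m^2=\frac1m\sum_jv_j^2,\qquad S\mathbf v=\frac1m\sum_jv_jK(\cdot,\hat x_j),\qquad\mathbb K=\frac1m[K(\hat x_i,\hat x_j)]_{i,j}.
$$

Then $f_{\hat D}=S\hat{\mathbf v}$ with $\hat{\mathbf v}=(\lambda+\mathbb K^2)^{-1}\mathbb K\mathbf y$. For a function $g$, let $[g]=(g(x_i))_{i\le m}$ be its values at the unobserved inputs.

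Let $\Pi$ be the spectral projection of $L_K$ onto the eigenvalues of modulus greater than $\sqrt\lambda$. Put $g_1=L_K^{-1}\Pi f_\rho$ and $g_2=L_K^{-2}\Pi f_\rho$, so that $g_1=L_Kg_2$. For $0<r\le2$, Assumption 2 gives

$$
\|f_\rho-L_Kg_1\|_\rho^2\le\lambda^r,\qquad\|g_1\|_\rho^2\le1+\lambda^{r-1},\qquad\|g_2\|_\rho^2\le\lambda^{r-2}.\tag{2.1}
$$

**Proposition 2.1.** *With $\mathbf w=\hat{\mathbf v}-[g_1]$, we have*

$$
f_{\hat D}-f_\rho=S\mathbf w+(S[g_1]-L_Kg_1)+(L_Kg_1-f_\rho)\tag{2.2}
$$

*and $(|\mathbb K\mathbf w|_m^2+\lambda|\mathbf w|_m^2)^{1/2}\le U_1+U_2+U_3+U_4$, where*

$$
U_1=|(\lambda+\mathbb K^2)^{-1/2}\mathbb K(\mathbf y-[f_\rho])|_m,\qquad U_2=|[f_\rho]-\mathbb K[g_1]|_m,
$$

$$
U_3=\lambda|[g_2]|_m,\qquad U_4=\sqrt\lambda\,|[g_1]-\mathbb K[g_2]|_m .
$$

*Proof.* Identity (2.2) is immediate. Moreover,

$$
(\lambda+\mathbb K^2)\mathbf w=\mathbb K(\mathbf y-[f_\rho])+\mathbb K([f_\rho]-\mathbb K[g_1])-\lambda\mathbb K[g_2]-\lambda([g_1]-\mathbb K[g_2]).
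$$

Apply $(\lambda+\mathbb K^2)^{-1/2}$ and take norms. □

## 3. Error analysis

We first estimate the terms of Proposition 2.1. Write $\Gamma_i=\Gamma(x_i,\hat x_i)$, so that

$$
|K(\hat x_i,\hat x_j)-K(x_i,x_j)|\le\Gamma_i+\Gamma_j.\tag{3.1}
$$

**Lemma 3.1.** *For $g\in L^2(\rho_X)$,*

$$
\mathbb E|\mathbb K[g]-[L_Kg]|_m^2+\mathbb E\|S[g]-L_Kg\|_\rho^2\le C\theta\|g\|_\rho^2 .
$$

*Proof.* Replace every $\hat x_j$ by $x_j$. By (3.1) and the Cauchy–Schwarz inequality, the resulting change in $\mathbb K[g]$ or $S[g]$ has squared norm at most $4|[g]|_m^2\,m^{-1}\sum_j\Gamma_j^2$. Conditioning on the $x_j$ and using Lemma 2.1 bounds its mean by $C\varepsilon_N^2\|g\|_\rho^2$.

After the replacement, the $i$th coordinate of the first difference is

$$
\frac1m\sum_j\big(K(x_i,x_j)g(x_j)-L_Kg(x_i)\big).
$$

Given $x_i$, the terms with $j\ne i$ are independent and centered, with variance at most $\|g\|_\rho^2$. The term $j=i$ has second moment at most $4\|g\|_\rho^2$. The coordinate therefore has second moment at most $4\|g\|_\rho^2/m$. The second difference is treated in the same way, without the diagonal term. □

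**Lemma 3.2.** *If $\lambda\ge\theta$, then $\mathbb EU_1^2\le C(1+\mathcal N(\lambda))/m$.*

*Proof.* Given all inputs and bags, the variables $y_i-f_\rho(x_i)$ are independent and centered, with variance at most $M^2$. Hence

$$
\mathbb EU_1^2\le\frac{M^2}m\,\mathbb E\operatorname{Tr}\big(\mathbb K^2(\lambda+\mathbb K^2)^{-1}\big).
$$

Let $D$ be the rank of $\Pi$, let $K_D$ be the kernel of $L_K\Pi$, and put $\mathbb A=m^{-1}[K_D(x_i,x_j)]$. Since $\mathbb A$ has rank at most $D$, the trace is at most $D+\|\mathbb K-\mathbb A\|_F^2/\lambda$.

Bessel's inequality gives $\sum_\ell\sigma_\ell^2\phi_\ell(x)^2\le1$. Thus $K_D(x,x)^2\le\sum_{\ell\le D}\phi_\ell(x)^2$, and the right side has mean $D$. Using (3.1) and separating the diagonal entries, we get

$$
\mathbb E\|\mathbb K-\mathbb A\|_F^2\le C\Big(\varepsilon_N^2+\sum_{\ell>D}\sigma_\ell^2+\frac{1+D}m\Big)\le C\lambda(1+\mathcal N(\lambda)).\qquad\square
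$$

**Lemma 3.3.** *On an event of probability at least $1-Cm^{-2}$ that depends only on the bags,*

$$
\|S\mathbf v\|_\rho^2\le C\big(|\mathbb K\mathbf v|_m^2+\theta|\mathbf v|_m^2\big)\qquad\text{for all }\mathbf v\in\mathbb R^m .
$$

*Proof.* Let $\hat\rho$ be the law of $\hat x_1$, and let $\hat\rho_m$ be the empirical law of the $\hat x_i$. Note that $\|S\mathbf v\|_{L^2(\hat\rho_m)}=|\mathbb K\mathbf v|_m$. Since $|S\mathbf v(x)-S\mathbf v(\hat x)|\le\Gamma(x,\hat x)|\mathbf v|_m$, Lemma 2.1 reduces the claim to the same bound for $\|S\mathbf v\|_{L^2(\hat\rho)}^2$. Select $J\subset\{1,\dots,m\}$ by independent fair coins.

First condition on the bags. The sections $k_j=K(\cdot,\hat x_j)$ have norm at most one in $H=L^2(\frac12(\hat\rho+\hat\rho_m))$. Lemma 2.4, applied on their span, gives

$$
\sum_jk_j\otimes k_j\preceq4\sum_{j\in J}k_j\otimes k_j+2pI
$$

with probability at least $1-m^{-2}$. If $AA^*\preceq A'A'^*$, then $A=A'Q$ for a contraction $Q$. Hence for every $\mathbf v$ there is $\mathbf v'$ supported on $J$ with

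$$
|\mathbf v'|_m\le2|\mathbf v|_m,\qquad\|S\mathbf v-S\mathbf v'\|_H^2\le\frac{2p}m|\mathbf v|_m^2.\tag{3.2}
$$

Next condition on $J$ and on $(\hat x_j)_{j\in J}$. The vectors $m^{-1/2}(K(\hat x_i,\hat x_j))_{j\in J}$, $i\notin J$, are independent and have Euclidean norm at most one. There are at least $m/4$ of them, except with probability $e^{-m/8}$. Apply Lemma 2.4 to their outer products. Outside a further event of probability $m^{-2}$, every $\mathbf v'$ supported on $J$ satisfies

$$
\|S\mathbf v'\|_{L^2(\hat\rho)}^2\le8|\mathbb K\mathbf v'|_m^2+\frac{4p}m|\mathbf v'|_m^2 .
$$

Combine this with (3.2), which controls $S\mathbf v-S\mathbf v'$ in both $L^2(\hat\rho)$ and $L^2(\hat\rho_m)$. The resulting inequality does not involve $J$. □

We now study the singular values. The next proposition is the central construction.

**Proposition 3.1.** *(Finite smoothness case.) Fix $s$ and $\eta$. For all large $n$, there is a list of $2^{n+2}$ infinitely differentiable densities in $X^s$ whose empirical law $\pi_n$, taken as the marginal, satisfies*

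$$
\sigma_{2^{n-1}}\ge n^{-C}2^{-(n-1)/2}.
$$

*Proof. Step 1: the profiles.* Put $z=t-(\frac12,\dots,\frac12)$ and $\varrho=|z|$. Divide $(\frac14,\frac12)$ into $n$ equal open intervals. By translating and rescaling two fixed functions, choose smooth $\psi_i\ge0$ and $\chi_i$, compactly supported in the $i$th interval, such that

$$
\chi_i'=1\ \text{ near }\operatorname{supp}\psi_i,\qquad(d-1)\int\psi_i(\varrho)\varrho^{-d-1}d\varrho=1.
$$

The normalization is where $d\ge2$ is needed. Put $P_i=\varrho^{1-d}\psi_i'$ and define

$$
F_i=-\int_\varrho^\infty P_i(v)\,dv,\qquad G_i=\chi_i(\varrho)z_1,\qquad w_i=h_i(\varrho)z_1,
$$

$$
h_i(\varrho)=-2\varrho^{-d}\psi_i(\varrho)+(d-1)\int_\varrho^\infty\psi_i(v)v^{-d-1}dv .
$$

The functions $F_i,G_i,w_i$ vanish near $\partial\Omega$, so they extend smoothly to $\mathbb T$. Their derivatives of any fixed order are bounded by a power of $n$. On the ball $\mathcal B=\{\varrho\le\frac14\}$, we have $\nabla F_i=\nabla G_i=0$ and $w_i=z_1$.

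By disjointness of supports, $D^2G_i\nabla F_j=0$ for $i\ne j$. Since $\chi_i'=1$ near the support of $P_i$,

$$
D^2G_i\nabla F_i=P_i\big(e_1+z_1z/\varrho^2\big).
$$

The divergence of this field is

$$
\frac{z_1}\varrho\Big(2P_i'+\frac{d-1}\varrho P_i\Big)=z_1\varrho^{-d-1}\big(2\varrho\psi_i''-(d-1)\psi_i'\big).
$$

On the other hand, $\Delta w_i=z_1\varrho^{-d-1}(\varrho^{d+1}h_i')'$ and $\varrho^{d+1}h_i'=-2\varrho\psi_i'+(d+1)\psi_i$. So $\Delta w_i$ is the negative of that divergence.

For $a,b\in\{0,1\}^n$, put $F=\sum a_iF_i$, $G=\sum b_iG_i$ and $w=\sum a_ib_iw_i$. We have shown that

$$
\operatorname{div}(\nabla w+D^2G\nabla F)=0,\qquad\nabla w=(a\cdot b)\,e_1\ \text{ on }\mathcal B.\tag{3.3}
$$

*Step 2: the optimal map.* Let $\delta=n^{-A}$, where the integer $A$ is large in terms of $s$ and $d$. All estimates below are uniform in $a$ and $b$, and $o(1)$ refers to $n\to\infty$. Define

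$$
x_a=\det(I+\delta D^2F),\qquad x_b'=\det(I+\delta D^2G).
$$

These are Jacobians of diffeomorphisms, hence densities, and they are $1+o(1)$ in $C^{s+3}$. Consider

$$
\tilde u=\delta(F-G)+\delta^2\big(\tfrac12|\nabla G|^2+w\big).
$$

Taylor expansion gives

$$
(\mathrm{id}+\delta\nabla G)\circ(\mathrm{id}+\nabla\tilde u)=\mathrm{id}+\delta\nabla F+\delta^2(\nabla w+D^2G\nabla F)+O(n^{C_0}\delta^3)
$$

in $C^2$, where $C_0$ does not depend on $A$. The Jacobian determinant of the left side is $\mathcal F_{x_b'}(\tilde u)$. By (3.3), that of the right side is $x_a+O(n^{C_0}\delta^3)$ in $C^1$, after enlarging $C_0$.

By Schauder's estimate, $\Delta$ is an isomorphism from mean-zero $C^{2,1/2}(\mathbb T)$ onto mean-zero $C^{1/2}(\mathbb T)$. On a small fixed ball about $0$ in $C^{2,1/2}$ and for large $n$, the derivative of $\mathcal F_{x_b'}$ differs from $\Delta$ by at most $(2\|\Delta^{-1}\|)^{-1}$. Thus $u\mapsto u-\Delta^{-1}(\mathcal F_{x_b'}(u)-x_a)$ is $\frac12$-Lipschitz there. Iteration from $\tilde u$ produces a solution of $\mathcal F_{x_b'}(u)=x_a$ with $\|u-\tilde u\|_{C^2}=O(n^{C_0}\delta^3)=o(\delta^2)$.

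The map $T=\mathrm{id}+\nabla u$ therefore pushes $x_a$ to $x_b'$, and

$$
\|u\|_{C^2}=o(1),\qquad T_1(t)=t_1\pm\delta^2(a\cdot b)+o(\delta^2)\tag{3.4}
$$

on $\mathcal B$ and its reflected copies. The sign depends only on the copy.

*Step 3: reading the parity.* Put $k=\delta^{-2}\in\mathbb N$ and $\epsilon=k^{-s-1}$. Fix a nonzero smooth $\chi$ supported in $\mathcal B$ with $0\le\chi\le1$. Define the even, mean-zero functions

$$
\omega=(\pi k)^{-1}\partial_1\big(\chi\sin(\pi kt_1)\big),\qquad\omega'=\cos(\pi kt_1).
$$

Both are $O(1)$ in the supremum norm, $O(k^s)$ in $C^s$, and $O(1/k)$ in $\|\cdot\|_{-1}$. The first and last bounds also hold for $T_\#\omega$, because $DT=I+o(1)$. For $\xi,\xi'\in\{\pm1\}$, let

$$
x_{a,\xi}=x_a+\xi\epsilon\omega,\qquad x_{b,\xi'}'=x_b'+\xi'\epsilon\omega' .
$$

These $2^{n+2}$ densities lie in $X^s$ for large $n$, and they form our list.

Both $T_\#x_{a,\xi}=x_b'+\xi\epsilon T_\#\omega$ and $x_{b,\xi'}'$ are uniformly $1+o(1)$. Lemmas 2.3 and 2.2(i) give

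$$
W^2(x_{a,\xi},x_{b,\xi'}')-W^2(x_a,x_b')=-2\xi\epsilon\int u\omega-2\xi'\epsilon\int u^*\omega'+(1+o(1))\,\epsilon^2\|\xi T_\#\omega-\xi'\omega'\|_{-1}^2 .
$$

Since $\nabla u$ and $\nabla u^*$ are $o(1)$, the two linear terms are $o(\epsilon/k)$. The last term is $O(\epsilon^2/k^2)$. So the square of the right side is $o(\epsilon^2/k^2)$. Also $K(x_a,x_b')=1-o(1)$.

Expand the exponential in (1.2), multiply by $\xi\xi'$, and average over the four sign patterns. The constant and linear terms cancel exactly, which leaves

$$
Z_{ab}:=\frac14\sum_{\xi,\xi'}\xi\xi'K(x_{a,\xi},x_{b,\xi'}')=2\gamma\epsilon^2\langle T_\#\omega,\omega'\rangle_{-1}+o(\epsilon^2/k^2).
$$

Now $-\Delta\omega'=(\pi k)^2\omega'$ and $k\delta^2=1$. By (3.4),

$$
(\pi k)^2\langle T_\#\omega,\omega'\rangle_{-1}=\int\omega\cos(\pi kT_1)=(-1)^{a\cdot b}\int\omega\cos(\pi kt_1)+o(1).
$$

Integration by parts turns the last integral into $\int\chi\sin^2(\pi kt_1)=\frac12\int\chi+o(1)$. Therefore

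$$
Z_{ab}=\kappa_n\big((-1)^{a\cdot b}+o(1)\big),\qquad\kappa_n=\frac{\gamma\epsilon^2}{(\pi k)^2}\int\chi\ \ge\ n^{-C}.\tag{3.5}
$$

*Step 4: singular values.* Let $L=2^n$. All $L$ singular values of the Hadamard matrix $[(-1)^{a\cdot b}]$ equal $\sqrt L$. For large $n$, the matrix of $o(1)$ terms in (3.5) has Frobenius norm at most $L/4$. Its singular value of index $L/2+1$ is then at most $\sqrt L/2$. Weyl's inequality gives $\sigma_{L/2}(Z)\ge\kappa_n\sqrt L/2$.

Let $\mathbb G$ be the kernel matrix of the list. Then $2Z=V^T\mathbb GV'$ for two matrices $V,V'$ with orthonormal columns. The nonzero eigenvalues of $L_K$ under $\pi_n$ are those of $\mathbb G/(4L)$. Hence $\sigma_{L/2}\ge\kappa_n/(4\sqrt L)$. □

This construction needs an oscillation whose amplitude is a fixed power of its wavelength. Gevrey classes exclude such oscillations at high frequency. The next two results show that the spectrum then changes completely.

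**Lemma 3.4.** *Let $x_0,x'$ be densities that obey the coefficient bound of $X_G$ and are at least $1/(2B)$. Suppose that $x'$ involves only frequencies $|k|\le R$, where $R\ge1$. Then $f\mapsto K(x_0+f,x')$ extends holomorphically, with modulus at most $C$, to the complex mean-zero functions with $\|f\|_{C^{1/2}(\mathbb T)}<cR^{-2}$. The constants do not depend on $x_0,x'$ or $R$.*

*Proof.* Take $u_0$ from Lemma 2.2(ii), and put $\mathcal G(v)=\mathcal F_{x'}(u_0+v)-x_0$ for complex mean-zero $v\in C^{2,1/2}$. Since $x'$ is a trigonometric polynomial and $C^{1/2}$ is a Banach algebra, $\mathcal G$ is an entire map into $C^{1/2}$. Its values have mean zero for small real $v$, and hence for all $v$.

On $|\operatorname{Im}t|\le C/R$, the function $x'$ and its gradient are bounded by $C\sum_k(1+|k|)e^{-|k|^\beta/B}\le C$. Thus $\|\mathcal G(v)\|\le C$ for $\|v\|\le1/R$. Cauchy's estimates give

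$$
\|D\mathcal G(v)-D\mathcal G(0)\|\le CR^2\|v\|\qquad\text{for }\|v\|\le1/(2R).
$$

Because cofactor matrices of gradients are divergence-free,

$$
D\mathcal G(0)v=\operatorname{div}\big(x_0(I+D^2u_0)^{-1}\nabla v\big).
$$

This operator is uniformly elliptic. With $T=\mathrm{id}+\nabla u_0$, its coefficients in non-divergence form are $x'(T)\operatorname{cof}DT$ and $(\det DT)\nabla x'(T)$, which are bounded in $C^{1/2}$. The Lax–Milgram lemma and Schauder's estimate show that it is invertible on mean-zero functions, with $\|D\mathcal G(0)^{-1}\|\le C$.

It follows that $v\mapsto v-D\mathcal G(0)^{-1}(\mathcal G(v)-f)$ is a $\frac12$-contraction of a ball $\|v\|\le c'R^{-2}$ into itself whenever $\|f\|<cR^{-2}$. Its iterates from $0$ are holomorphic in $f$ and converge uniformly. The limit $v(f)$ is therefore holomorphic, and it is real for real $f$. For real $f$ and small $c'$, the matrix $I+D^2(u_0+v(f))$ is positive definite. Lemma 2.3 then gives

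$$
W^2(x_0+f,x')=\int\sum_j\big(\partial_ju_0+\partial_jv(f)\big)^2(x_0+f).
$$

The right side is bounded and holomorphic in $f$, and so is its image under $\exp(-\gamma\,\cdot)$. □

**Proposition 3.2.** *(Gevrey case.) For each $q>0$ and all small $\epsilon>0$, there is a space $V_\epsilon$ of bounded Borel functions on $X_G$, of dimension at most $C\epsilon^{-q}$, such that every section $K(\cdot,x')$, $x'\in X_G$, is within $C\epsilon$ of $V_\epsilon$ in the supremum norm.*

*Proof.* Truncate all cosine series to $|k|\le R=C(\log(1/\epsilon))^{1/\beta}$. This changes the densities by at most $\epsilon$ uniformly. By Lemma 2.1 it changes $K$ by at most $C\epsilon$. There are $O(R^d)$ remaining modes, each of $C^{1/2}$ norm $O(R)$. So Lemma 3.4 applies on the polydisc of radius $\varrho=cR^{-d-3}$ about any truncated coefficient vector.

Put $\vartheta_k=\frac12e^{-|k|^\beta/(2B)}$. Divide the range of each $c_k$ into as few intervals of length at most $\varrho\vartheta_k$ as possible. At most $CR^{d+3}$ intervals are needed, and one is enough unless $|k|\le C(\log R)^{1/\beta}$. This partitions $X_G$ into at most

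$$
\exp\big(C(\log R)^{1+d/\beta}\big)\le C\epsilon^{-q/3}
$$

cells. Choose a point with coefficients $c_k^0$ in each nonempty cell, and put $z_k=(c_k-c_k^0)/\varrho$. On that cell $|z_k|\le\vartheta_k$. By Cauchy's estimates, the truncated kernel equals $\sum_\nu a_\nu(x')z^\nu$ with $|a_\nu(x')|\le C$, where $\nu$ ranges over multi-indices.

For every $\kappa>0$,

$$
\sum_\nu(\vartheta^\nu)^\kappa\le\prod_{k\ne0}(1-\vartheta_k^\kappa)^{-1}<\infty,
$$

and the bound is independent of $R$. Keep the monomials with $\vartheta^\nu\ge\epsilon^2$. Taking $\kappa=q/3$ shows that there are at most $C\epsilon^{-2q/3}$ of them. Taking $\kappa=1/2$ shows that the others contribute at most $C\epsilon$. Let $V_\epsilon$ be spanned by the retained monomials, each multiplied by the indicator of its cell. □

It remains to prove the lower bounds. We use the lemmas of Assouad and Le Cam [23]. The outputs below are bounded, or Gaussian with bounded mean, so they also satisfy a moment hypothesis of the kind used in [1].

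**Proposition 3.3.** *(First stage.) For $r>0$, we have $\mathcal R_{m,N}(X^s)\ge c\,m^{-r/(r+1)}(\log m)^{-C}$. This holds even if the estimator is also given the $x_i$.*

*Proof.* Given the $x_i$, the bags carry no further information. Let $n$ be the least integer above a large constant for which $D=2^{n-1}$ satisfies $D^{r+1}\ge8m$. Take $\rho_X=\pi_n$, and let $\sigma=n^{-C}D^{-1/2}$ be the bound in Proposition 3.1. For $\xi\in\{\pm1\}^D$, put

$$
f_\xi=v\sum_{\ell\le D}\xi_\ell\phi_\ell,\qquad v=\sigma^rD^{-1/2}.
$$

Each $f_\xi$ satisfies Assumption 2. Let $y$ be $f_\xi(x)$ plus independent centered Gaussian noise of variance $\frac12$. Changing one sign gives Kullback–Leibler divergence $4mv^2\le\frac12$ between the samples, and hence total variation at most $\frac12$. By Assouad's argument, the risk averaged over $\xi$ is at least $Dv^2/4=\sigma^{2r}/4$.

We must discard the $\xi$ that violate Assumption 1. Projecting the estimator onto the convex hull of the $f_\xi$ does not increase its loss, so we may assume that the loss is at most $4\sigma^{2r}$. There are at most $8D$ atoms, each of mass at least $1/(8D)$. Hence $\sum_{\ell\le D}\phi_\ell(x)^2\le8D$ at every atom. By Hoeffding's inequality, the proportion of $\xi$ with $\max|f_\xi|>\frac12$ is at most $16D\exp(-D^r/64)\le\frac1{32}$.

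These $\xi$ contribute at most $\sigma^{2r}/8$ to the average risk. All other $\xi$ satisfy Assumption 1, and one of them has risk at least $\sigma^{2r}/8$. Since $D\le Cm^{1/(r+1)}$ and $n\le C\log m$, the claim follows. □

**Proposition 3.4.** *(Second stage.) For $0<r\le2$,*

$$
\mathcal R_{m,N}(X)\ge c\big((\log(mN))^{-5}N^{-\min\{2/d,1/2\}}\big)^{2\min\{r,1\}}.
$$

*Proof. Step 1: two families.* Put $k=\lceil\log_2(2mN)\rceil$. Let $J=N$ if $d>4$, and $J=1$ otherwise. Put $\tau=\sqrt{J/N}/((1+\gamma)k^2)$.

On a grid in $\Omega$ of spacing $h=c(kJ)^{-1/d}\le1$, choose $2kJ$ disjoint pairs of adjacent points $t_{j,l,\pm}$, indexed by $1\le j\le J$ and $l\in\mathbb Z_{2k}$. For $\nu\in\mathbb Z_{2k}^J$, define

$$
x_\nu(\{t_{j,l,\pm}\})=\frac{1\pm\tau\cos(\pi(l-\nu_j)/k)}{4kJ}.
$$

Distinct $\nu$ give distinct measures. Let $Q_0$ be the law of $x_\nu$ when the $\nu_j$ are independent uniform even residues. Define $Q_1$ in the same way with odd residues.

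Every coupling of $x_\nu$ and $x_{\nu'}$ moves mass at least $\mathrm{TV}(x_\nu,x_{\nu'})$ over a distance at least $h$. Transport within the pairs attains this bound. Hence

$$
\gamma W^2(x_\nu,x_{\nu'})=\kappa\sum_jH(\nu_j-\nu_j'),\qquad\kappa=\frac{\gamma h^2\tau}{4kJ}\le\frac1{4k^3},
$$

where $H(i)=\sum_{l\in\mathbb Z_{2k}}|\cos(\pi l/k)-\cos(\pi(l-i)/k)|\le4k$.

The sums of $|\sin(\pi i/(2k))|$ over the even and the odd residues $i$ are $S_0=\cot(\pi/(2k))$ and $S_1=1/\sin(\pi/(2k))$. The formula for a difference of cosines gives $H(i)=4S_e|\sin(\pi i/(2k))|$ when $i$ has parity $e$. So $H$ has mean $4S_e^2/k$ on the residues of parity $e$. Since $S_1^2-S_0^2=1$, the two means differ by $4/k$.

Let $q_e$ be the mean of $\exp(-\kappa H)$ on the residues of parity $e$. Then

$$
q_0-q_1\ge4\kappa/k-8k^2\kappa^2\ge2\kappa/k .
$$

Put $A_e=q_e^J$, and note that $A_1\ge\exp(-4kJ\kappa)\ge\exp(-1)$. For $x$ in the support of $Q_i$, the integral $\int K(x,\cdot)\,dQ_j$ equals $A_0$ if $i=j$, and $A_1$ otherwise. Moreover,

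$$
A_0-A_1\ge JA_1(q_0-q_1)\ge ck^{-5}N^{-\min\{2/d,1/2\}}.\tag{3.6}
$$

*Step 2: the bags have almost the same law.* Let $P_i$ be the law of a bag under $Q_i$. The block indices $j$ of its $N$ points are independent and uniform in both cases. Given these indices, the blocks are independent.

Suppose that block $j$ receives $n_j$ points. Given $\nu_j$, their density with respect to the uniform law is

$$
\prod_{i\le n_j}\big(1+\tau\xi_i\cos(\pi(l_i-\nu_j)/k)\big),
$$

where $l_i$ and $\xi_i\in\{\pm1\}$ index the $i$th point. Expand the product. A term with fewer than $k$ cosine factors is a trigonometric polynomial of degree less than $k$ in $\pi\nu_j/k$. It has the same mean over even and over odd $\nu_j$. Different terms are orthogonal because of the signs $\xi_i$. The two averaged densities therefore have squared $L^2$ distance at most $4\sum_{q\ge k}\binom{n_j}q\tau^{2q}$.

We have $\mathbb E\binom{n_j}q\le(N/J)^q$ and $N\tau^2/J\le k^{-4}$. Summing over the blocks gives

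$$
\mathrm{TV}(P_0,P_1)\le J\Big(\sum_{q\ge k}k^{-4q}\Big)^{1/2}\le J2^{-k}\le\frac1{2m}.\tag{3.7}
$$

*Step 3: two regression problems.* We use noiseless labels $y=f_\rho(x)$.

If $r\le1$, take $\rho_X=\frac12(Q_0+Q_1)$. Let $\phi$ equal $1$ on the support of $Q_0$ and $-1$ on that of $Q_1$. Then $\phi$ is an eigenfunction with eigenvalue $(A_0-A_1)/2$. Take $f_\rho=|L_K|^r\phi$.

If $1<r\le2$, take $\rho_X=\frac23Q_0+\frac13Q_1$ and $f_\rho=L_K^21$. This function is constant on each support, and its two values differ by $A_0(A_0-A_1)/3$.

In both cases $|f_\rho|\le1$, and both assumptions hold because $\|L_K\|\le1$. Obtain a second problem by exchanging $Q_0$ and $Q_1$. In the law of one labeled bag, this exchanges $P_0$ and $P_1$ and preserves the mixture weights and the labels. By (3.7), the two laws of $\hat D$ are within $\frac12$ in total variation.

The two regression functions differ by at least $c(A_0-A_1)^{\min\{r,1\}}$ at every point of both supports. Both marginals dominate $\frac13(Q_0+Q_1)$. Le Cam's two-point bound and (3.6) finish the proof. □

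## 4. Proof of main results

*Proof of Theorem 1.* (i) Take $\rho_X=\sum_{n\ge n_0}p_n\pi_n$, with $p_n$ proportional to $n^{-2}$. Multiplying $L_K$ on both sides by $(p_n\,d\pi_n/d\rho_X)^{1/2}\le1$ gives an operator whose nonzero spectrum is $p_n$ times that under $\pi_n$. Hence $\sigma_{2^{n-1}}\ge p_nn^{-C}2^{-(n-1)/2}$ for all $n\ge n_0$. Monotonicity of $\sigma_\ell$ gives the bound for all $\ell$.

Suppose that $K=K_+-K_-$ on $X^s$, with $K_\pm$ positive semi-definite and $K_\pm(x,x)\le\kappa$. The kernel matrix of any finite list, divided by the length of the list, would then have trace norm at most $2\kappa$. For the lists of Proposition 3.1, this trace norm is at least $n^{-C}2^{(n-1)/2}$, which is unbounded.

(ii) Let $P$ be the orthogonal projection of $L^2(\rho_X)$ onto $V_\epsilon$. By Proposition 3.2, $(I-P)L_K$ has Hilbert–Schmidt norm at most $C\epsilon$. So $\sigma_\ell\le C\epsilon$ for $\ell>\dim V_\epsilon$. The exponent in that proposition is arbitrary, and the asserted decay follows.

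Now apply the proposition with $q=\frac12$ and $\epsilon=2^{-i}$. We obtain kernels $K_i$ with sections in $V_{2^{-i}}$ and $\|K-K_i\|_\infty\le C2^{-i}$. The sections of $K_{i+1}-K_i$ have norm at most $C2^{-i}$ and lie in a space of dimension at most $C2^{i/2}$. Expand them in an Auerbach basis of that space, treat the first $K_i$ likewise, and sum over $i$. This gives

$$
K=\sum_ja_j\otimes b_j,\qquad\sum_j\|a_j\|_\infty\|b_j\|_\infty<\infty .
$$

Rescale so that $\|a_j\|_\infty=\|b_j\|_\infty$. The kernels $K_\pm=\frac14\sum_j(a_j\pm b_j)\otimes(a_j\pm b_j)$ are bounded and positive semi-definite. Since $K$ is symmetric, $K=K_+-K_-$. □

*Proof of Theorem 2.* Lemma 3.1, (2.1) and $\theta\le\lambda$ give

$$
\mathbb EU_2^2\le C(\lambda^r+\theta),\qquad\mathbb EU_3^2\le\lambda^r,\qquad\mathbb EU_4^2\le C\theta\lambda^{r-1}\le C\lambda^r .
$$

They also bound the expected squared norms of the last two terms of (2.2) by $C(\lambda^r+\theta)$. On the event of Lemma 3.3, Proposition 2.1 gives $\|S\mathbf w\|_\rho^2\le C\sum_iU_i^2$. Together with Lemma 3.2, this bounds the contribution of that event as required.

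Comparison with $\alpha=0$ in (1.1) shows that $\|f_{\hat D}\|_\infty^2\le|\hat{\mathbf v}|_m^2\le|\mathbf y|_m^2/\lambda$. The conditional mean of $|\mathbf y|_m^2$ given the inputs and bags is at most $M^2$. The complementary event therefore contributes at most $Cm^{-2}(\lambda^{-1}+1)\le C\theta$. □

*Proof of Theorem 3.* Insert $\lambda=m^{-1/(r+1)}+\theta$ in Theorem 2 and use (1.3). Since $\theta$ is bounded, the risk is at most $C(m^{-r/(r+1)}+\theta^{\min\{r,1\}})$. The contribution of $(\log m)/m$ is absorbed, because $\min\{r,1\}>r/(r+1)$. For the lower bound, note that $X^s\subset X$ and take the larger of the bounds in Propositions 3.3 and 3.4. □

*Proof of Corollary 1.* Part (i) follows from Proposition 3.3, the upper bound of Theorem 3, and (1.4). For (ii), the condition on $N$ gives $1/m\le\theta\le C(\log m)^2/m$. Theorem 1(ii) gives $\mathcal N(\theta)\le\sum_\ell(\sigma_\ell^2/\theta)^\delta\le Cm^\delta$ for every $\delta\in(0,1)$. Now apply Theorem 2 with $\lambda=\theta$. □
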